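# The information in the Itô drift of discretely observed geometric Brownian motion

Claude

*Autonomous unpublished manuscript*

**Abstract**

The logarithm of a geometric Brownian motion has a drift which is determined by the volatility. We find the exact order of the Le Cam distance to the model without this drift, for $d$ martingale prices observed at $n$ equidistant times over a horizon $T$. The covariance function is deterministic, bounded, uniformly elliptic, and Hölder of index $\beta\in[0,1]$ in rescaled time. For one asset the drift is worth exactly an independent Poisson sample, and it can be neglected if and only if $T=o(n^{(4\beta+1)/(4\beta+2)})$. For two or more assets one needs in addition $T=o(n^{2\beta})$, which is the stronger condition when $\beta<1/\sqrt8$.

## 1 Introduction

In the Black-Scholes model with time-dependent volatility and zero appreciation rate, the prices of $d$ assets satisfy

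$$dS^j_t=S^j_t\,\big(\Sigma(t/T)^{1/2}dW_t\big)^j,\qquad S_0^j=1,\qquad t\in[0,T],\tag{1}$$

where $W$ is a $d$-dimensional Brownian motion. Fix $0<\varepsilon<B$, and let $\mathcal S$ be the set of symmetric matrices with eigenvalues in $[\varepsilon,B]$. The unknown covariance function belongs to the class

$$H=\big\{\Sigma:[0,1]\to\mathcal S\text{ continuous}\ \big|\ |\Sigma(s)-\Sigma(t)|\le L|s-t|^\beta\text{ for }s\ne t\big\},$$

with $L>0$ and $\beta\in[0,1]$. For $\beta=0$ no modulus of continuity is imposed.

The prices are recorded at times $t_i=iT/n$. Put $h=\sqrt{T/n}$. By Itô's formula the normalized returns are independent, and

$$Z_i=h^{-1}(\log S_{t_i}-\log S_{t_{i-1}})\sim N\big(h\mu(\Sigma_i),\Sigma_i\big),\qquad i=1,\dots,n,\tag{2}$$

where

$$\Sigma_i=n\int_{(i-1)/n}^{i/n}\Sigma(u)\,du,\qquad \mu(A)=-\tfrac12(A_{11},\dots,A_{dd})^\top .$$

We denote this experiment by $E_n^h$. Deleting the Itô drift from the log-prices gives $E_n^0$.

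Butucea and Nussbaum [5] showed that the drift is asymptotically non-significant for $d=1$, $T=1$ and $\beta>1/2$. Using Grama and Nussbaum [8] and Brown and Low [3], they approximate both experiments by the Gaussian shift

$$dX_t=\frac1{\sqrt2}\log\Sigma(t)\,dt+\frac1{\sqrt n}\,dW_t,\qquad t\in[0,1].\tag{3}$$

(In [5] the signal is printed with $\log\sigma$. Since $N(0,v)$ has Fisher information $1/(2v^2)$, the argument should be the variance $\Sigma=\sigma^2$.)

We ask how much information the drift actually carries, and whether the answer depends on the number of assets. For one asset there is an exact answer: $E_n^h$ is equivalent to $E_n^0$ together with an independent Poisson sample of expected size $\frac T8\int_0^1\Sigma$ (Theorem 1). For every fixed $d$, Theorem 2 gives the order of the Le Cam distance, uniformly in $n\ge2d+8$ and $T>0$:

$$\Delta(E_n^h,E_n^0)\asymp\min(1,\rho),\qquad
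\rho=T\,n^{-\frac{4\beta+1}{4\beta+2}}+1_{\{d\ge2\}}\sqrt T\,\Big(n^{-\frac{2\beta}{2\beta+1}}+n^{-\beta}\Big).\tag{4}$$

On a fixed horizon the drift of one asset is therefore negligible even for $\beta=0$, while the drift of two assets is not. For $\beta=0$ and $d\geq 2$ we also exhibit a functional of the volatilities which has no uniformly consistent estimator in $E_n^0$, but has one in $E_n^h$ when $T\to\infty$ and $T=o(n)$ (Proposition 1).

The three terms in (4) have different origins. The first is the cost of about $T$ additional observations in a model of dimension $n^{1/(2\beta+1)}$; for such costs see Mammen [10] and Axelrod et al. [1]. The second arises because the drift bends an exponential family into a curved one, in the sense of Efron [6]. The third arises because, without drift, the sufficient statistic $Z_iZ_i^\top$ has rank one. This imposes an exact relation on the likelihood ratios, and the drift breaks it. The third term is responsible for the critical index $1/\sqrt8$.

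In high-frequency statistics the drift is usually removed by a change of measure, as in Mykland and Zhang [11]. The change of measure depends on the unknown parameter, so it does not give equivalence of experiments. The equivalence results of Reiß [14] and Bibinger et al. [2] for noisy prices start from log-prices without drift. Ray and Schmidt-Hieber [13] found the exact order of a nonparametric Le Cam distance in another problem, the comparison of density estimation with white noise. We know of no earlier rate or necessary condition for the present one. The natural method of estimating the drift and subtracting it requires $T=o(n^{2\beta/(2\beta+1)})$, and (4) shows that this is too restrictive for every $d$ and every $\beta>0$.

Section 2 fixes the notation. Section 3 contains the exact equivalence and the upper bound in (4). Section 4 completes the proof of (4) and draws its consequences.

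## 2 Notation, definitions

Let $E=(P_\theta)$ and $F=(P'_\theta)$ be experiments with a common parameter set. The deficiency and the Le Cam distance are

$$\delta(E,F)=\inf_Q\sup_\theta\tfrac12\|QP_\theta-P'_\theta\|_1,\qquad \Delta(E,F)=\max\{\delta(E,F),\delta(F,E)\},$$

where $Q$ runs over Markov kernels. We use the following standard facts (see Le Cam and Yang [9]). Both quantities satisfy the triangle inequality, and neither increases when the parameter set is restricted. Passing to a sufficient statistic gives an experiment at distance $0$. For any prior and any gain function with values in $[0,1]$, the optimal Bayes gains in $E$ and $F$ differ by at most $\Delta(E,F)$.

We write $|\cdot|$ for the Euclidean norm of vectors and matrices. Positive constants $c,C$, and those implied by $\asymp$, depend only on $d,\beta,L,\varepsilon,B$ unless stated otherwise. Put $r=n^{-\beta/(2\beta+1)}$. Then

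$$\rho=\sqrt n\,h^2r+1_{\{d\ge2\}}\sqrt n\,h\,(r^2+n^{-\beta}),\qquad \sqrt n\,r=n^{1/(4\beta+2)}\ge1.\tag{5}$$

For $\Sigma\in H$ the averages satisfy $|\Sigma_i-\Sigma_j|\le L(|i-j|/n)^\beta$.

For a positive definite matrix $K$ let $b(K)=K\mu(K^{-1})$. Up to an additive constant, the log-density of $N(h\mu(K^{-1}),K^{-1})$ is

$$\tfrac12\log\det K-\tfrac12z^\top Kz+h\,b(K)^\top z-\tfrac{h^2}2\,b(K)^\top K^{-1}b(K).\tag{6}$$

For $d=1$ the function $b$ is the constant $-1/2$. For $d=2$, with $\mathbf 1=(1,1)^\top$ and $D=\begin{pmatrix}0&1\\1&0\end{pmatrix}$, we have

$$b(K)=-\tfrac12\mathbf 1\ \text{ for diagonal }K,\qquad b(I+tD)=-\frac{\mathbf 1}{2(1-t)}\ \text{ for }|t|<1.\tag{7}$$

## 3 Equivalence results

We begin with one asset. Let $\Pi_n^h$ be the experiment of observing $n$ independent Poisson processes on $(0,\infty)$, with intensities

$$\frac{h^2}{16}\exp\Big(-\frac{u}{2\Sigma_i}\Big)\,du,\qquad i=1,\dots,n.$$

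The $i$-th process has on average $h^2\Sigma_i/8$ points. Each point is distributed as the sum of the squares of two independent $N(0,\Sigma_i)$ variables.

**Theorem 1** *Let $d=1$. For all $n$ and $h$,*

$$\Delta\big(E_n^h,\ E_n^0\otimes\Pi_n^h\big)=0,$$

*even when the $\Sigma_i$ range freely over $(0,\infty)$. In particular, $\delta(E_n^h,E_n^{h'})=0$ for $0\le h'\le h$.*

The proof combines the comparison of exponential families by convolution (see Ehm and Müller [7]) with the noncentral chi-squared law with zero degrees of freedom (Siegel [15]).

**Proof.** It suffices to treat one index $i$. Put $v=\Sigma_i$. Let $U\sim N(0,v)$, and let $Y$ be the sum of the points of the independent Poisson process. The likelihoods of the two experiments are both proportional to

$$v^{-1/2}\exp\Big(-\frac{h^2v}{8}-\frac{x}{2v}\Big),$$

with $x=Z_i^2$ and $x=U^2+Y$ respectively. These two statistics are therefore sufficient. They have the same law, because for $s\ge0$

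$$\mathbf Ee^{-sZ_i^2}=(1+2sv)^{-1/2}\exp\Big\{-\frac{h^2v}8\Big(1-\frac1{1+2sv}\Big)\Big\}=\mathbf Ee^{-sU^2}\,\mathbf Ee^{-sY}.$$

The last assertion follows by thinning the Poisson processes. ■

**Remark 1** *An upper bound on the volatility is used in the proofs of [5], although it is not part of the class defined there. It cannot be dropped. Take $T=1$ and the constant functions $\Sigma=s^2$ and $\Sigma=(s+1)^2$. As $s\to\infty$ with $n$ fixed, the two driftless laws merge in total variation. The two laws of the total Poisson count keep the Hellinger affinity $e^{-1/16}$. Without an upper bound, the distance thus stays above a positive constant for all $n$.*

We turn to general $d$, and pass between $E_n^0$ and $E_n^h$ by many small changes of $h$. Each change uses a preliminary estimator obtained by sample splitting, as in Nussbaum [12]. Assume $n\ge2d+8$, and divide $\{1,\dots,n\}$ into $J\ge2$ consecutive blocks $I_1,\dots,I_J$ with sizes between $d+4$ and $2d+8$.

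**Lemma 1** *There are statistics $A_1,\dots,A_J$ with values in $\mathcal S$ such that $A_j$ depends only on the blocks $I_l$ with $l-j$ odd, and*

$$\mathbf E\max_{i\in I_j}|A_j-\Sigma_i|^4\le Cr^4$$

*for all $\Sigma\in H$ and $h\in[0,1]$.*

**Proof.** If $i,i+1$ are the first two indices of a block, the matrix $\frac12(Z_i-Z_{i+1})(Z_i-Z_{i+1})^\top$ has mean $\Sigma_i+O(n^{-\beta})$ and bounded fourth moment. Average these matrices over the $\ell$ blocks nearest to $I_j$ among those of the opposite parity, where $\ell=\min(\lceil r^{-2}\rceil,\lfloor J/2\rfloor)\asymp r^{-2}$. The bias is at most $C(\ell/n)^\beta\le Cr$, and the centered fourth moment is at most $C\ell^{-2}\le Cr^4$. Let $A_j$ be the projection of this average on the convex set $\mathcal S$. ■

Now consider a single block, with indices relabelled $1,\dots,k$. Let $p_h$ be the density of its observations and $\dot p_h=\partial p_h/\partial h$. For $A\in\mathcal S$ put

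$$\xi=\max_{i\le k}|\Sigma_i-A|,\qquad \omega=\max_{i\le k}|\Sigma_i-\Sigma_1|.$$

**Lemma 2** *For $A\in\mathcal S$, $h\in[0,1]$ and $\eta>0$ there are Markov kernels $Q^\pm_{\eta,A,h}$, measurable in $A$ and not depending on the $\Sigma_i$, such that*

$$Q^\pm_{\eta,A,h}\,p_h=p_h\pm\eta\,\dot p_h+\eta R^\pm p_h+o(\eta)\quad\text{in }L^1$$

*as $\eta\to0$, uniformly in $h$ and in $A,\Sigma_1,\dots,\Sigma_k\in\mathcal S$. The functions $R^\pm$ do not depend on $\eta$, and*

$$\int R^\pm p_h=0,\qquad \Big(\int (R^\pm)^2p_h\Big)^{1/2}\le C\big(h\xi+1_{\{d\ge2\}}(\xi^2+\omega)\big).$$

**Proof.** Put $K_i=\Sigma_i^{-1}$ and $\nu_i=\mu(\Sigma_i-A)$. We work in the coordinates $y_i=z_i-h\mu(A)$, in which the observations have laws $N(h\nu_i,\Sigma_i)$. The function to be imitated is

$$\dot p_h/p_h=\sum_i b(K_i)^\top(y_i-h\nu_i).\tag{8}$$

Let $K\mapsto\lambda+\Lambda(K)$ be the first order Taylor polynomial of $b$ at $A^{-1}$. Here $\lambda\in\mathbb R^d$, and $\Lambda$ is a linear map from symmetric matrices to $\mathbb R^d$. Both are bounded uniformly in $A$, and $\Lambda=0$ when $d=1$. We have

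$$|b(K_i)-\lambda-\Lambda(K_1)|\le C\,1_{\{d\ge2\}}(\xi^2+\omega).\tag{9}$$

We shall produce the term $\Lambda(K_1)$ by moving the data along a vector field, and the term $\lambda$ by random changes of sign.

Let $s=\sum_iy_i$ and $G=\sum_iy_iy_i^\top$. Let $M$ be the symmetric matrix, linear in $s$, for which $\operatorname{tr}(MK)=s^\top\Lambda(K)$ for all symmetric $K$. On the set where $G$ is invertible, define the vector field $V=(V_1,\dots,V_k)$ and the function $g$ by

$$V_i(y)=MG^{-1}y_i,\qquad g(y)=\lambda^\top s+\operatorname{div}V(y).$$

Then $V(-y)=V(y)$, so that $g$ is odd. Moreover,

$$\sum_iV_i^\top K_1y_i=\operatorname{tr}(G^{-1}MK_1G)=s^\top\Lambda(K_1).\tag{10}$$

We first check integrability. Put $\kappa=\operatorname{tr}G^{-1}$, and regard $y$ as a $d\times k$ matrix. Then $|G^{-1}y|^2=\kappa$, and $y^\top G^{-1}y$ is a projection. The derivative of $y\mapsto G^{-1}y$ is therefore bounded by $C\kappa$, and

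$$|V|(1+\kappa^{1/2})+|\operatorname{div}V|+|g|\le C(1+|y|)(1+\kappa).\tag{11}$$

Let $\phi$ be the density of $N(0,2B\,I_{dk})$. For each fixed $C'$, the function $e^{C'|y|}p_h$ is bounded by a constant multiple of $\phi$, uniformly in all parameters. Under $\phi$, each diagonal entry of $G^{-1}$ is distributed as a multiple of $1/\chi^2_{k-d+1}$. Since $k-d+1\ge5$, we get

$$\int(1+\kappa)^2\phi<\infty.\tag{12}$$

The first move is the map $y\mapsto y+2\eta\chi_\tau V$, with the cutoff

$$\chi_\tau=\chi\big(\tau(|y|^2+\kappa)\big),\qquad 0<\tau\le1.$$

Here $\chi:\mathbb R\to[0,1]$ is smooth, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. The field $\chi_\tau V$ is smooth and compactly supported. For fixed $\tau$, a change of variables shows that the move sends $p_h$ to $p_h-2\eta\operatorname{div}(\chi_\tau Vp_h)+O(\eta^2)$ in $L^1$, uniformly in the other parameters.

From $|\nabla\kappa|\le2\kappa^{3/2}$ we get $|\nabla\chi_\tau|\le C(1+\kappa^{1/2})$. By (11) and (12),

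$$\|\operatorname{div}(\chi_\tau Vp_h)-\operatorname{div}(Vp_h)\|_1\le C\int_{|y|^2+\kappa\ge1/\tau}(1+\kappa)\phi\longrightarrow0\qquad(\tau\to0).$$

Let $\tau=\tau(\eta)$ tend to $0$ slowly enough. Then the image of $p_h$ is, uniformly,

$$p_h+2\eta\,p_h\Big(-\operatorname{div}V+\sum_iV_i^\top K_i(y_i-h\nu_i)\Big)+o(\eta).\tag{13}$$

The second move replaces $y$ by $-y$ with probability $\min(1,2\eta g_-(y))$, where $g=g_+-g_-$ is the decomposition into positive and negative parts. We have $g_-(-y)=g_+(y)$, and $p_h(-y)=p_h(y)e^{-2hw}$ with $w=\sum_i\nu_i^\top K_iy_i$. The truncation at $1$ costs at most $C\eta^2\int g^2p_h\le C\eta^2$ in $L^1$. The image of $p_h$ is thus

$$p_h+2\eta\,p_h\big(g+g_+(e^{-2hw}-1)\big)+O(\eta^2).\tag{14}$$

Let $Q^+_{\eta,A,h}$ choose each move with probability $1/2$. From (8), (10), (13) and (14) we obtain the stated expansion, with

$$\begin{aligned}R^+={}&\sum_i\big(\lambda+\Lambda(K_1)-b(K_i)\big)^\top y_i+\sum_iV_i^\top(K_i-K_1)y_i\\&+h\sum_i\big(b(K_i)-K_iV_i\big)^\top\nu_i+g_+\,(e^{-2hw}-1).\end{aligned}$$

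Recall that $V=0$ when $d=1$. By (9) and (11),

$$|R^+|\le C\big(h\xi+1_{\{d\ge2\}}(\xi^2+\omega)\big)(1+\kappa)e^{C|y|},$$

and (12) gives the bound on the second moment. Integrating the expansion and letting $\eta\to0$ gives $\int R^+p_h=0$. For $Q^-_{\eta,A,h}$, replace $(V,g)$ by $(-V,-g)$. ■

**Lemma 3** *For $n\ge2d+8$ and all $h>0$, we have $\Delta(E_n^h,E_n^0)\le C\min(1,\rho)$.*

**Proof.** Since $\Delta\le1$, and $\rho\geq 1$ for $h\geq 1$ by (5), we may assume $h\le1$. Let $f_u$ be the density of the whole sample in $E_n^u$, where $0\le u\le h$. Choose $j$ uniformly from $\{1,\dots,J\}$, apply $Q^\pm_{J\eta,A_j,u}$ to the block $I_j$, and leave the other blocks unchanged. Since $A_j$ depends only on the other blocks, Lemma 2 applies conditionally on them. For fixed $n$, the image of $f_u$ is

$$f_{u\pm\eta}+\eta f_u\sum_{j=1}^JR_j^\pm+o(\eta)$$

in $L^1$, uniformly in $u$ and $\Sigma\in H$. Here $R_j^\pm$ is the function of Lemma 2 for the block $I_j$, with $A=A_j$.

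Given the even blocks, the variables $R_j^\pm$ with $j$ odd are independent and centered. The same holds with the parities exchanged. By Lemmas 1 and 2,

$$\mathbf E\Big|\sum_jR_j^\pm\Big|\le2\Big(\sum_j\mathbf E(R_j^\pm)^2\Big)^{1/2}\le C\sqrt n\big(hr+1_{\{d\ge2\}}(r^2+n^{-\beta})\big)=C\rho/h .$$

Hence $\Delta(E_n^u,E_n^{u+\eta})\le C\eta\rho/h+o(\eta)$, uniformly for $0\le u\le h-\eta$. Divide $[0,h]$ into equal steps of length $\eta$, use the triangle inequality, and let $\eta\to0$. ■

**Remark 2** *Removing the drift is cheaper than creating it. For $h\le1$, $n\geq 2d+8$ and every $d$,*

$$\delta(E_n^h,E_n^0)\le C\sqrt n\,h^2r^2\le Cr\rho .$$

*To see this, replace each $Z_i$ in an odd block $I_j$ by $\pm(Z_i-h\mu(A_j))$, with independent fair signs. Given the even blocks, its density with respect to $N(0,\Sigma_i)$ has second moment $\cosh x_i$, where $x_i=h^2\nu_i^\top K_i\nu_i$. The Kullback-Leibler divergence is therefore at most $x_i^2/2$, and Lemma 1 and Pinsker's inequality bound the total error by $C\sqrt nh^2r^2$. Then treat the even blocks in the same way.*

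## 4 Nonequivalence results

The lower bounds use product priors and a gain which counts successes. This device goes back to Brown and Zhang [4], and is developed in [13] and [1]. We need a version that allows functions of the posterior which are not convex.

**Lemma 4** *Let $F,F'$ be experiments with the same finite parameter set $\Theta$, and let $\pi,\pi'$ be their posterior vectors under the uniform prior. Let $\psi$ be a difference of two convex $C_0$-Lipschitz functions on the simplex. Put $\gamma=|\mathbf E\psi(\pi)-\mathbf E\psi(\pi')|$, with expectations under the marginal laws of the data. If $\gamma>0$, then for all $m\ge1$*

$$\Delta(F^{\otimes m},F'^{\otimes m})\ge\max\Big\{c\min(1,\sqrt m\,\gamma),\ 1-\frac C{m\gamma^2}\Big\},$$

*where $c$ and $C$ depend only on $C_0$.*

**Proof.** One of the two convex functions gives a difference of at least $\gamma/2$. We may therefore assume that $\psi$ is convex and $1$-Lipschitz, and vanishes at the center of the simplex. Its supporting affine functions at relative interior points are bounded by $3$ in absolute value on the simplex. Hence

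$$\tilde\psi(\pi):=\tfrac12+\tfrac1{12}\psi(\pi)=\sup_{u\in\mathcal U}\sum_\theta u(\theta)\pi_\theta$$

for some countable set $\mathcal U\subset[1/4,3/4]^\Theta$.

Let $g_t(p_1,\dots,p_m)$ be the probability that independent Bernoulli variables with means $p_j$ have sum at least $t$. It is affine and nondecreasing in each argument. Consider the problem of choosing $u_1,\dots,u_m\in\mathcal U$, with gain $g_t(u_1(\theta_1),\dots,u_m(\theta_m))$ and the uniform prior on $\Theta^m$.

Given the data, the $\theta_j$ are independent, with laws $\pi^{(j)}$. The optimal conditional gain is therefore $g_t(\tilde\psi(\pi^{(1)}),\dots,\tilde\psi(\pi^{(m)}))$. The $\pi^{(j)}$ are independent as well, so the Bayes gain in $F^{\otimes m}$ equals

$$P(\mathrm{Bin}(m,p)\ge t),\qquad p=\mathbf E\tilde\psi(\pi).$$

The same holds in $F'^{\otimes m}$ with a number $p'$. Both numbers lie in $[1/4,3/4]$, and we may assume $p'=p+\gamma/12$.

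Take $t=\lceil mp\rceil$. The derivative of $P(\mathrm{Bin}(m,q)\ge t)$ in $q$ is $mP(\mathrm{Bin}(m-1,q)=t-1)$. By Stirling's formula it is at least $c\sqrt m$ for $p\le q\le\min(p',p+m^{-1/2})$. Integration gives the first bound. The second follows from Chebyshev's inequality, with $t=m(p+p')/2$. ■

We shall apply Lemma 4 to $\psi=|f|$, where $f$ vanishes on all posteriors of the driftless experiment. If $f$ and $\Psi$ are smooth and $-\nabla^2\Psi\le\nabla^2f\le\nabla^2\Psi$ on the simplex, then

$$|f|=\max(\Psi+f,\Psi-f)-\Psi\tag{15}$$

is a difference of convex functions.

Dividing the observations by $\sqrt v$ replaces $(\Sigma,h)$ by $(\Sigma/v,h\sqrt v)$. With $v=(\varepsilon+B)/2$ this only affects constants, so we assume from now on that $\varepsilon<1<B$.

**Lemma 5** *There is $c_0>0$ such that any symmetric matrices $\Sigma_1,\dots,\Sigma_n$ with*

$$|\Sigma_i-I|\le c_0,\qquad|\Sigma_i-\Sigma_j|\le c_0(|i-j|/n)^\beta\quad(i\neq j)$$

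*are exactly the cell averages of some $\Sigma\in H$.*

**Proof.** Interpolate the $\Sigma_i$ linearly between the midpoints of the cells, and extend by constants to the ends of $[0,1]$. This function has Hölder constant at most $Cc_0$, and its cell averages differ from the $\Sigma_i$ by at most $c_0n^{-\beta}$. Correct each average by adding a tent function which vanishes at the ends of the cell. The total correction is bounded by $2c_0n^{-\beta}$ and has Lipschitz constant at most $4c_0n^{1-\beta}$. Its Hölder constant is thus at most $Cc_0$. For small $c_0$ the sum belongs to $H$. ■

We can now prove the main result.

**Theorem 2** *Let $d\ge1$ and $\beta\in[0,1]$. For all $n\ge2d+8$ and $T>0$, with $h=\sqrt{T/n}$ and $\rho$ as in (4), the experiments indexed by $H$ satisfy*

$$c\min(1,\rho)\le\Delta(E_n^h,E_n^0)\le C\min(1,\rho).$$

*If $n\to\infty$ and $\rho\to\infty$, the distance tends to $1$.*

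**Proof.** The upper bound is Lemma 3. For the lower bound we use subexperiments consisting of $m$ consecutive blocks of length $k$. Each block has its own parameter in a finite set $\Theta$, and $\Sigma_i=I$ at the remaining indices. Such a subexperiment is equivalent to $(F^h)^{\otimes m}$, where $F^h$ is the experiment of one block. We write $\pi^h$ for the posterior in $F^h$.

In the first two steps, $k=\lceil r^{-2}\rceil$ and $m=\lfloor n/k\rfloor\ge nr^2/4$. For a small fixed $a>0$ put

$$a_i=a\,k^{-3/2}\min(i,k+1-i),\qquad i=1,\dots,k.$$

Then $\sum a_i^2\asymp1$ and $\sum a_i^4\asymp r^2$. Take any $\theta_1,\dots,\theta_m\in\{-1,0,1\}$, concatenate the vectors $(\theta_ja_i)_{i\le k}$, and fill up with zeros. Two entries of this sequence at distance $l\geq 1$ differ by at most

$$2ak^{-1/2}\min(1,l/k)\le2ak^{-1/2-\beta}l^\beta\le2a(l/n)^\beta.$$

Since matrix inversion is Lipschitz near $I$, Lemma 5 applies to all the choices below when $a$ is small.

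*Step 1: the term $\sqrt nh^2r$.* Take $\Theta=\{0,1\}$ and $\Sigma_i=\operatorname{diag}(1+\theta a_i,1,\dots,1)$. The last $d-1$ coordinates are independent of the first and have a known law, so we may assume $d=1$.

By the proof of Theorem 1, we may compute the law of $\pi^h$ in the product of $F^0$ with the Poisson experiment. Let $p_0,p_1$ and $q_0,q_1$ be the densities of these two factors. Then $\pi^0$ is the conditional expectation of $\pi^h$ given the first factor. For $\psi(\pi)=\pi_1^2$ this gives

$$\begin{aligned}\gamma=\mathbf E(\pi_1^h-\pi_1^0)^2&=\frac12\iint\frac{p_0^2p_1^2(q_1-q_0)^2}{(p_0q_0+p_1q_1)(p_0+p_1)^2}\\&\ge\frac12\int\frac{p_0^2p_1^2}{(p_0+p_1)^3}\ \int\frac{(q_1-q_0)^2}{q_0+q_1}.\end{aligned}$$

By Hölder's inequality the first integral is at least

$$\tfrac18\Big(\int\sqrt{p_0p_1}\Big)^4\ge \tfrac18\exp\Big(-C\sum a_i^2\Big)\ge c.$$

The second is at least $\int(\sqrt{q_1}-\sqrt{q_0})^2$. Keeping only the Poisson counts, we bound it below by

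$$2-2\exp\Big\{-\frac{h^2}{16}\sum_i\big(\sqrt{1+a_i}-1\big)^2\Big\}\ge c\min(1,h^2).$$

Thus

$$\sqrt m\,\gamma\ge c\sqrt n\,r\min(1,h^2).\tag{16}$$

In view of (5) and Lemma 4, this proves the theorem for $d=1$. It also proves it for every $d$ in the range $h\ge h_0$, for any fixed $h_0>0$.

From now on $d\ge2$ and $h\le h_0$, where $h_0\leq 1$ is a small constant. We perturb only the upper left $2\times2$ corner of $I$, and may therefore assume $d=2$.

*Step 2: the term $\sqrt nhr^2$.* Take $\Theta=\{-1,0,1\}$ and $\Sigma_i^{-1}=I+\theta a_iD$. Put

$$\zeta=\prod_i(1-a_i^2)\in[c,1],\qquad f(\pi)=\pi_1\pi_{-1}-\zeta\pi_0^2.$$

By (15) with $\Psi(\pi)=|\pi|^2$, Lemma 4 applies to $|f|$. In the ratio $\pi_1^h\pi_{-1}^h/(\pi_0^h)^2$ the quadratic terms of (6) cancel. Using (7) we find

$$f(\pi^h)=\zeta(\pi_0^h)^2(e^X-1),\qquad X=h^2x_0-h\sum_i\frac{a_i^2}{1-a_i^2}\,\mathbf 1^\top Z_i,$$

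with a non-random $x_0$. In particular $f(\pi^0)=0$.

Under $\theta=0$, the variable $X$ is normal with standard deviation of order $hr$. Whatever its mean, $|X|\ge chr$ with probability at least $3/4$. Under the same law $1/\pi_0^h$ has mean $3$, so $\pi_0^h\ge1/12$ with probability at least $3/4$. The value $\theta=0$ has prior mass $1/3$. Hence $\gamma=\mathbf E|f(\pi^h)|\ge chr$, and

$$\sqrt m\,\gamma\ge c\sqrt n\,hr^2.\tag{17}$$

*Step 3: the term $\sqrt nhn^{-\beta}$.* Now take $k=1$, $m=n$ and $\alpha=an^{-\beta}$. Let $\Theta=\{0,1,2,3\}$, with inverse covariances

$$K^{(0)}=I,\quad K^{(1)}=\operatorname{diag}(1+\alpha,1),\quad K^{(2)}=\operatorname{diag}(1,1+\alpha),\quad K^{(3)}=I+\tfrac\alpha2D.$$

On the interior of the simplex define

$$x_j(\pi)=\alpha^{-1}\big(\log\det K^{(j)}-2\log(\pi_j/\pi_0)\big),\qquad j=1,2,3.$$

Let $z=(z_1,z_2)$ be the observation. By (6) and (7), at $\pi=\pi^h$ we have

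$$x_1=z_1^2+O(h^2),\qquad x_2=z_2^2+O(h^2),\qquad x_3=z_1z_2+\frac{h(z_1+z_2)}{2-\alpha}+O(h^2).\tag{18}$$

The remainders are non-random. They are uniform in $\alpha$, because $b(K)^\top K^{-1}b(K)$ is smooth near $I$.

Fix a smooth compactly supported function $\Phi$ on $\mathbb R^3$, equal to $x_3^2-x_1x_2$ multiplied by a cutoff which is $1$ on $[0,5]^3$. Put $f(\pi)=\alpha\Phi(x(\pi))$, extended by $0$ to the boundary of the simplex. By (18), $f(\pi^0)=0$. If $z\in[1,2]^2$ and $h_0$ is small, then $x(\pi^h)\in[0,5]^3$ and

$$\Phi(x(\pi^h))=\frac{2h}{2-\alpha}\,z_1z_2(z_1+z_2)+O(h^2)\ge h.$$

This event has probability at least $c$. Hence $\gamma=\mathbf E|f(\pi^h)|\ge c\alpha h$.

It remains to check that Lemma 4 applies with $C_0$ independent of $\alpha$. On the support of $f$ we have $\log(\pi_j/\pi_0)=O(\alpha)$. The support is therefore bounded away from the boundary, and lies within distance $C\alpha$ of the center $\pi^*$. There the first and second derivatives of the $x_j$ are $O(1/\alpha)$, so that $|\nabla f|\le C$ and $|\nabla^2f|\le C/\alpha$. The function

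$$\Psi(\pi)=C_1\big(\alpha^2+|\pi-\pi^*|^2\big)^{1/2}$$

is convex and $C_1$-Lipschitz. Its Hessian is at least $C_1\alpha^2(\alpha^2+|\pi-\pi^*|^2)^{-3/2}I$, which is at least $(cC_1/\alpha)I$ on the support of $f$. Thus (15) applies with a large constant $C_1$, and

$$\sqrt m\,\gamma\ge c\sqrt n\,hn^{-\beta}.\tag{19}$$

For $h\le h_0$ the largest of the bounds (16), (17) and (19) is at least $c\rho$. Lemma 4 now gives both assertions. ■

**Corollary 1** *Fix $d$ and the class $H$, and let $n\to\infty$ with $T=T_n$.*

*(a) For $d=1$, the experiments $E_n^h$ and $E_n^0$ are asymptotically equivalent if and only if $T=o(n^{(4\beta+1)/(4\beta+2)})$. If $\beta>1/2$, this condition is also necessary and sufficient for the asymptotic equivalence of $E_n^h$ to the Gaussian shift (3).*

*(b) For $d\ge2$, the experiments $E_n^h$ and $E_n^0$ are asymptotically equivalent if and only if*

$$T=o\big(n^{2\beta}\big)\ \text{ when }\beta\le1/\sqrt8,\qquad T=o\big(n^{(4\beta+1)/(4\beta+2)}\big)\ \text{ when }\beta\ge1/\sqrt8 .$$

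**Proof.** By Theorem 2, equivalence holds if and only if $\rho\to0$. For $d=1$ and $\beta>1/2$, the experiment $E_n^0$ is asymptotically equivalent to (3), by [5, Lemma 2], [8, Example 4.2] and [3]. This gives (a).

For $d\ge2$ the three terms of $\rho$ give the exponents $(4\beta+1)/(4\beta+2)$, $4\beta/(2\beta+1)$ and $2\beta$. The second is at least $\min(2\beta,1)$, so it can be omitted. The third is smaller than the first exactly when $8\beta^2<1$. ■

The last result shows the information in the drift in a concrete estimation problem. It rests on the known fact that, for $d\ge2$, mixtures of centered normal laws over the covariance matrix are not identifiable. We include the argument. Write $\Sigma_i^{jl}$ for the entries of $\Sigma_i$, and put

$$\Gamma_n(\Sigma)=\frac1n\sum_{i=1}^n\Sigma_i^{11}\Sigma_i^{22}.$$

**Proposition 1** *Let $d\ge2$ and $\beta=0$. In $E_n^0$ no estimator of $\Gamma_n(\Sigma)$ is consistent uniformly over $H$. In $E_n^h$ with $0<T\le n$, the estimator*

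$$\hat\Gamma_n=-\frac1n\sum_{i=1}^n\Big(\frac2hZ_{i1}^2Z_{i2}+\frac23Z_{i1}^3Z_{i2}\Big)$$

*has root mean squared error at most $C(T^{-1/2}+T/n)$, uniformly over $H$.*

**Proof.** The formulas for Gaussian moments give

$$\mathbf EZ_{i1}^2Z_{i2}=-\frac h2\big(\Sigma_i^{11}\Sigma_i^{22}+2\Sigma_i^{11}\Sigma_i^{12}\big)+O(h^3),\qquad \mathbf EZ_{i1}^3Z_{i2}=3\Sigma_i^{11}\Sigma_i^{12}+O(h^2).$$

The bias of $\hat\Gamma_n$ is therefore $O(h^2)=O(T/n)$. Its variance is at most $C/(nh^2)=C/T$.

For the first assertion we may take $d=2$, with coordinates $(u,v,w)=(\Sigma^{11},\Sigma^{22},\Sigma^{12})$. The operator $\Box=4\partial_u\partial_v-\partial_w^2$ annihilates the characteristic function $\exp\{-(us^2+2wst+vt^2)/2\}$, whereas $\Box(uv)=4$.

Let $\varphi$ be a smooth probability density supported close to $(1,1,0)$. Integration by parts shows that $\Box\varphi$ has integral $0$, is orthogonal to all these characteristic functions, and satisfies $\int uv\,\Box\varphi=4$. Its normalized positive and negative parts are thus two priors with the same normal mixture and different means of $uv$.

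Draw the $\Sigma_i$ independently from either prior, which Lemma 5 permits for $\beta=0$. The data in $E_n^0$ have the same marginal law in both cases, while $\Gamma_n(\Sigma)$ converges in probability to two different constants. This excludes uniform consistency. ■
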